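\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ccr}{\mathfrak r}
\newcommand{\rb}{\bar{\mathfrak r}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title{Sharp Lower Bounds on the Positions of Sparse Robust\\ Mean-Variance Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a nonzero position of a globally optimal portfolio can be when the mean returns lie in an ellipsoid and each asset held costs a penalty $\beta$. Akkaya, Yayla, \c{S}en and P{\i}nar proved lower bounds that are of order $\beta$ for small $\beta$. We show that the correct order is $\sqrt\beta$, and we find the exact worst-case position for all parameter values, for both risk minimization and return maximization. The new bounds exceed the earlier ones on every instance with an optimal portfolio of $k\ge2$ assets, by factors greater than $\sqrt{k-1}$ and $\sqrt{2k-1}$, respectively. They need no assumption on the Sharpe ratios of individual assets. For small $\beta$ we also obtain sharp results when all means and variances are prescribed, and when the whole covariance matrix is prescribed. For risk minimization, the order $\sqrt\beta$ extends to arbitrary nondegenerate ellipsoids and to short-sale restrictions.

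\medskip
\noindent\textbf{Keywords:} Mean-variance portfolio, ellipsoidal uncertainty, $\ell_0$-penalty, global minimizers, sharp bounds

\medskip
\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 90C26, 90C17, 91G10, 90C46
\end{abstract}

\section{Introduction}
Two changes are often made to the mean-variance model of Markowitz~\cite{Markowitz}. The estimated mean return is replaced by its worst case over an ellipsoid, which protects against estimation error \cite{GI,Pinar}. A charge $\beta$ is levied on each asset held, which keeps the portfolio small. The second change makes the problem combinatorial. Every feasible support carries a local minimizer, so one needs conditions that single out the global ones.

A basic condition of this kind says that the nonzero entries of a global minimizer cannot be small. For $\ell_0$-penalized least squares, Nikolova~\cite{Nikolova} showed that each such entry has magnitude at least $\sqrt\beta$ divided by the norm of the corresponding column. Hazimeh and Mazumder~\cite{HM} developed a hierarchy of related conditions by removing or swapping variables and reoptimizing, and Chen, Xu and Ye~\cite{CXY} proved lower bounds for $\ell_p$-penalties. Global minimizers of the nonrobust mean-variance model, including a componentwise bound, are studied in \cite{SenThesis,SAP}. Safe screening rules \cite{AG,WITG} are complementary: they fix selection variables by means of convex relaxations of ridge-regularized models.

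The closest work is that of Akkaya, Yayla, \c{S}en and P{\i}nar~\cite{AYSP}, who combine ellipsoidal uncertainty with the $\ell_0$-penalty. Their central structural result \cite[Theorem~1]{AYSP} bounds the nonzero positions in risk minimization from below, and it drives their warm-start heuristic. A companion result \cite[Theorem~3]{AYSP} treats return maximization. To our knowledge, these are the best bounds available for the two models. Both are of order $\beta$ as $\beta\to0$, and both assume that the Sharpe ratio of every asset exceeds the radius $\gamma$ of the ellipsoid.

In this paper we replace both bounds by optimal ones. The simplest consequence concerns an asset with excess return $\ccr[i]$ and volatility $\nu_i$ such that $\abs{\ccr[i]}\ge\gamma\nu_i$. If a global minimizer $\hat x$ of the risk minimization problem with excess target $\rb$ holds this asset, then
\begin{equation}\label{eq:explicit}
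\abs{\hat x[i]}\ \ge\ c_i:=\left(\frac{\kappa_i\nu_i}{\sqrt\beta}+\frac{\abs{\ccr[i]}+\gamma\nu_i}{\rb}\right)^{-1},
\qquad
\kappa_i:=\left(\frac{2}{1+\sqrt{1-\gamma^2\nu_i^2/\ccr[i]^2}}\right)^{1/2}.
\end{equation}
No other asset enters this bound, and the constant $\kappa_i\in(1,\sqrt2]$ cannot be lowered. Our contributions are the following.
\begin{itemize}
\item For risk minimization, we find the smallest possible position in terms of the asset's own data, the market's Sharpe ratio and an upper bound on the optimal value (Theorem~\ref{thm:main}). We deduce \eqref{eq:explicit}, and we show that no positive bound independent of the other assets exists when $\abs{\ccr[i]}<\gamma\nu_i$ (Theorem~\ref{thm:explicit}).
\item We show that, for small $\beta$, knowing all means and variances and the optimal support improves our bound by at most a factor $1+O(\beta)$ (Theorem~\ref{thm:marginal}). A second bound uses correlations and is attained for every covariance matrix (Theorem~\ref{thm:cov}).
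\item For return maximization, we give the optimal bound in closed form, using exactly the data that appear in \cite[Theorem~3]{AYSP} (Theorem~\ref{thm:P2}).
\item We prove a bound of order $\sqrt\beta$ for general ellipsoids with sign constraints (Theorem~\ref{thm:general}).
\end{itemize}

Section~\ref{sec:def} fixes notation and recalls the earlier bounds. Sections~\ref{sec:P1} and~\ref{sec:P2} treat the two formulations, Section~\ref{sec:general} treats general ellipsoids, and Section~\ref{sec:concl} concludes.

\section{Problem Definition and Notation}\label{sec:def}
We largely keep the notation of \cite{AYSP}. Let $\II_N=\{1,\dots,N\}$. A vector $x\in\RR^N$ has entries $x[i]$ and support $\sigma(x)$, and $\norm{x}_0=\abs{\sigma(x)}$. For $\omega\subseteq\II_N$, let $K_\omega=\{x:\sigma(x)\subseteq\omega\}$. The subscript $\omega$ selects a subvector or principal submatrix, and $Z_\omega$ pads a subvector with zeros. The coordinate vectors are $e_1,\dots,e_N$.

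A \emph{market} consists of nominal excess returns $\ccr\in\RR^N$ and a positive definite covariance matrix $D$ with entries $d_i[j]$. We write $\norm{x}_D=\sqrt{x^\top Dx}$ and
\[
\nu_i=\sqrt{d_i[i]},\qquad h(z)=\frac{\abs{\ccr^\top z}}{\norm{z}_D},\qquad h_i=h(e_i),\qquad
H_\omega=\sqrt{\ccr_\omega^\top (D_\omega)^{-1}\ccr_\omega},\qquad H=H_{\II_N},
\]
with $H_\emptyset=0$. By the Cauchy--Schwarz inequality, $H_\omega$ is the largest Sharpe ratio $h(z)$ over nonzero $z\in K_\omega$.

When the excess returns range over $\{r:\norm{r-\ccr}_{D^{-1}}\le\gamma\}$, the worst-case excess return of $x$ is $\ccr^\top x-\gamma\norm{x}_D$. The two problems of \cite{AYSP} are
\begin{align}
\min_{x\in\RR^N}\ \cF_\beta(x)&:=x^\top Dx+\beta\norm{x}_0
&&\text{s.t.}\quad \ccr^\top x-\gamma\norm{x}_D\ge\rb,\tag{$\cP^1$}\label{P1}\\
\min_{x\in\RR^N}\ \cG_\beta(x)&:=\gamma\norm{x}_D-\ccr^\top x+\beta\norm{x}_0
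&&\text{s.t.}\quad \norm{x}_D\le T.\tag{$\cP^2$}\label{P2}
\end{align}

\begin{assumption}
The parameters $\beta,\gamma,\rb,T$ are positive, and $H>\gamma$.
\end{assumption}
This is our only standing assumption. If $H\le\gamma$, then \eqref{P1} is infeasible and \eqref{P2} is solved by $x=0$. The analysis in \cite{AYSP} uses the stronger condition
\begin{equation}\label{eq:strong}
h_j>\gamma\quad\text{for all }j\in\II_N.
\end{equation}
Under \eqref{eq:strong}, and for $N\ge2$, put
\[
\eta=\min_{j}\frac{\rb^2}{(h_j-\gamma)^2},\qquad
\delta_{ij}=\frac{\abs{\ccr[i]}+\gamma\nu_i}{\abs{\ccr[j]}-\gamma\nu_j},\qquad
\rho_i=\max_{j\ne i}\max_{\pm}\norm{e_i\pm\delta_{ij}e_j}_D .
\]
Theorems~1 and~3 of \cite{AYSP} state that a nonzero entry of a global minimizer $\hat x$ satisfies
\begin{align}
\abs{\hat x[i]}&\ge\min\left\{\frac{\sqrt{\eta+\beta}-\sqrt\eta}{\rho_i},\ \frac{\rb}{\abs{\ccr[i]}-\gamma\nu_i}\right\}&&\text{for \eqref{P1}},\label{eq:old1}\\
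\abs{\hat x[i]}&\ge\min\left\{\frac{\beta}{\abs{\ccr[i]}+H\nu_i},\ \frac{T}{\nu_i}\right\}&&\text{for \eqref{P2}}.\label{eq:old2}
\end{align}
In each case the second term is the exact position when $\norm{\hat x}_0=1$. The first term covers $\norm{\hat x}_0\ge2$, and it is the one we improve.

For $H_\omega>0$ and $s>0$, the \emph{tangent portfolio} on $\omega$ with risk $s$ is
\[
X(\omega,s)=\frac{s}{H_\omega}Z_\omega\big((D_\omega)^{-1}\ccr_\omega\big).
\]
It is the only $x\in K_\omega$ with $\norm{x}_D=s$ and $\ccr^\top x=sH_\omega$, and it satisfies
\begin{equation}\label{eq:tangent}
z^\top DX(\omega,s)=\frac{s}{H_\omega}\,\ccr^\top z\qquad\text{for all }z\in K_\omega .
\end{equation}

\begin{remark}\label{rem:geom}
We construct markets geometrically. A basis $u_1,\dots,u_N$ of $\RR^N$ and a vector $m$ define the market $d_i[j]=u_i^\top u_j$, $\ccr[j]=m^\top u_j$. Then $H_\omega$ is the length of the projection of $m$ onto $\mathrm{span}\{u_j:j\in\omega\}$. For $x=X(\omega,s)$, the vector $\sum_jx[j]u_j$ is this projection rescaled to length $s$. Multiplying $u_j$ by a nonzero scalar changes neither the numbers $H_\omega$ nor $\nu_j\abs{x[j]}$. Hence a market with unit variances can be rescaled to have any returns and volatilities with the same ratios $h_j$.
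\end{remark}

\section{Analysis of \texorpdfstring{\eqref{P1}}{P1}}\label{sec:P1}
For a Sharpe ratio $a>\gamma$, define
\[
s(a)=\frac{\rb}{a-\gamma},\qquad V(a)=s(a)^2,\qquad g(a)=\gamma+\frac{\rb}{\sqrt{V(a)+\beta}},
\]
and let $V(a)=+\infty$ for $a\le\gamma$. The function $V$ is strictly decreasing on $(\gamma,\infty)$, and
\begin{equation}\label{eq:g}
\gamma<g(a)<a,\qquad V(g(a))=V(a)+\beta .
\end{equation}
Thus a fall of the Sharpe ratio from $a$ to $g(a)$ costs exactly one penalty.

\subsection{Minimizers on a Fixed Support}
The first lemma is known from \cite[Proposition~1]{Pinar} and \cite[Section~3]{AYSP}. We include the proof because we do not assume \eqref{eq:strong}.

\begin{lemma}\label{lem:support}
The optimal value of \eqref{P1} is $\min_\omega\{V(H_\omega)+\beta\abs{\omega}\}$. A global minimizer with support $\omega$ has $H_\omega>\gamma$ and equals $X(\omega,s(H_\omega))$.
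\end{lemma}
\begin{proof}
A feasible $x\in K_\omega$ satisfies $\rb\le\ccr^\top x-\gamma\norm{x}_D\le(H_\omega-\gamma)\norm{x}_D$. Hence $H_\omega>\gamma$ and $x^\top Dx\ge V(H_\omega)$, with equality only at $X(\omega,s(H_\omega))$. This point is feasible whenever $H_\omega>\gamma$, and it has at most $\abs{\omega}$ nonzero entries.
\end{proof}

For $0<g<a$ and $0\le h\le a$, define angles $\varphi\in[0,\pi/2]$ and $\psi\in(0,\pi/2)$ by $\cos\varphi=h/a$ and $\cos\psi=g/a$. Put
\begin{equation}\label{eq:L}
L(a,g,h):=\frac{a}{h+g\sqrt{(a^2-h^2)/(a^2-g^2)}}=\frac{\sin\psi}{\sin(\varphi+\psi)}.
\end{equation}
The next lemma shows that an asset must have a large weight if its removal lowers the Sharpe ratio appreciably.

\begin{lemma}\label{lem:delete}
Let $x=X(\omega,s)$, $a=H_\omega$ and $i\in\omega$. Suppose that $H_{\omega\setminus\{i\}}\le g$, where $0<g<a$. Then every $z\in K_\omega$ with $z[i]=1$ satisfies
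\[
\abs{x[i]}\,\norm{z}_D\ \ge\ s\,L(a,g,h(z))\ \ge\ s\sqrt{1-g^2/a^2}.
\]
\end{lemma}
\begin{proof}
Write $h=h(z)\le a$, $p=\abs{x[i]}\norm{z}_D$ and $q=s-x[i]\,\ccr^\top z/a$. The vector $y=x-x[i]z$ lies in $K_{\omega\setminus\{i\}}$. By \eqref{eq:tangent},
\[
\ccr^\top y=aq,\qquad
\norm{y}_D^2=s^2-\frac{2s}{a}x[i]\,\ccr^\top z+p^2=q^2+p^2\left(1-\frac{h^2}{a^2}\right).
\]
The hypothesis gives $(\ccr^\top y)^2\le g^2\norm{y}_D^2$, which rearranges to
\[
a\abs{q}\le p\,g\sqrt{(a^2-h^2)/(a^2-g^2)}.
\]
Since $sa\le a\abs{q}+ph$, the first inequality follows. The second follows from \eqref{eq:L}, because $0<\sin(\varphi+\psi)\le1$.
\end{proof}

The weaker of these two bounds also follows from the classical formulas that express tangent weights and squared Sharpe ratios through regression residuals \cite{TB,Stevens}. The stronger one is attained for every admissible $h$, as we now show.

\begin{lemma}\label{lem:two}
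Let $0<g<a$ and $0\le h\le g$. There is a two-asset market with $h_1=h$, $h_2=g$ and $H=a$ in which, for every $s>0$, the portfolio $x=X(\{1,2\},s)$ has full support and $\nu_1\abs{x[1]}=sL(a,g,h)$.
\end{lemma}
\begin{proof}
Let $f_1,f_2$ be an orthonormal basis of $\RR^2$, and set
\begin{equation}\label{eq:plane}
m=af_1,\qquad u=\cos\varphi\,f_1+\sin\varphi\,f_2,\qquad w=\cos\psi\,f_1-\sin\psi\,f_2 .
\end{equation}
Here $\varphi\ge\psi>0$ and $\varphi+\psi<\pi$, so $u$ and $w$ are independent unit vectors. We have $m^\top u=h$, $m^\top w=g$ and
\begin{equation}\label{eq:sine}
\sin(\varphi+\psi)\,f_1=\sin\psi\,u+\sin\varphi\,w .
\end{equation}
Apply Remark~\ref{rem:geom} with $u_1=u$ and $u_2=w$.
\end{proof}

\subsection{Global Minimizers of \texorpdfstring{\eqref{P1}}{P1}}
Let $U<\infty$ be an upper bound on the optimal value of \eqref{P1}. One may take $V(H)+N\beta$, the value of any feasible portfolio, or $\eta+\beta$ under \eqref{eq:strong}. Define
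\begin{gather*}
\Lambda(a,h)=s(a)\,L(a,g(a),h),\qquad
\cA_i=\big\{a\in(\gamma,H]:\ V(a)+2\beta\le\min\{U,\ V(h_i)+\beta\}\big\},\\
b_i=\frac1{\nu_i}\min_{a\in\cA_i}\Lambda(a,h_i).
\end{gather*}
We set $b_i=+\infty$ if $\cA_i$ is empty. Otherwise $\cA_i$ is a compact interval on which $h_i\le g(a)$, by \eqref{eq:g}. So $b_i$ is the minimum of an explicit, positive, continuous function of one variable. The following is our main result.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\hat x$ be a global minimizer of \eqref{P1} and let $i\in\sigma(\hat x)$. If $\norm{\hat x}_0\ge2$, then $H_{\sigma(\hat x)}\in\cA_i$ and
\[
\abs{\hat x[i]}\ge b_i .
\]
If $\norm{\hat x}_0=1$, then $\abs{\hat x[i]}=\rb/(\abs{\ccr[i]}-\gamma\nu_i)$.
\item Let $\beta,\gamma,\rb,\ccr[i],\nu_i$ be given, and let $a>\gamma$ satisfy $V(a)+\beta\le V(h_i)$. Then asset $i$ belongs to a two-asset market with maximal Sharpe ratio $a$ and optimal value $V(a)+2\beta$, in which a global minimizer $\hat x$ has full support and $\nu_i\abs{\hat x[i]}=\Lambda(a,h_i)$. This market satisfies \eqref{eq:strong} if $h_i>\gamma$.
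\end{enumerate}
Consequently, over all markets that contain asset $i$ and have maximal Sharpe ratio at most $H$ and optimal value at most $U$, the smallest nonzero value of $\abs{\hat x[i]}$ at a global minimizer with $\norm{\hat x}_0\ge2$ is exactly $b_i$.
\end{theorem}
\begin{proof}
(i) Let $\omega=\sigma(\hat x)$ and $a=H_\omega\le H$. By Lemma~\ref{lem:support}, $a>\gamma$ and $\hat x=X(\omega,s(a))$. This gives the formula for $\abs\omega=1$.

Let $\abs\omega\ge2$. The optimal value $V(a)+\beta\abs\omega$ is at most $U$. By comparison with the support $\{i\}$, it is also at most $V(h_i)+\beta$. Hence $a\in\cA_i$. Comparison with the support $\omega\setminus\{i\}$ gives
\[
V(H_{\omega\setminus\{i\}})\ge V(a)+\beta=V(g(a)),
\]
so $H_{\omega\setminus\{i\}}\le g(a)$. Lemma~\ref{lem:delete} with $z=e_i$ now yields $\nu_i\abs{\hat x[i]}\ge\Lambda(a,h_i)\ge\nu_ib_i$.

(ii) By \eqref{eq:g}, $h_i\le g(a)$. Take the market of Lemma~\ref{lem:two} with $h=h_i$ and $g=g(a)$, and rescale its first asset to have the data of asset $i$. In Lemma~\ref{lem:support}, the supports $\{1,2\}$, $\{2\}$ and $\{1\}$ have the values
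\[
V(a)+2\beta,\qquad V(g(a))+\beta=V(a)+2\beta,\qquad V(h_i)+\beta\ge V(a)+2\beta .
\]
Thus $X(\{1,2\},s(a))$ is a global minimizer, and it has the stated position. The second asset has Sharpe ratio $g(a)>\gamma$.

For the last assertion, apply (ii) at a point $a\in\cA_i$ that attains the minimum defining $b_i$.
\end{proof}

\begin{remark}
The tie between $\{1,2\}$ and $\{2\}$ is not essential. If $h_i<g(a)$, use Lemma~\ref{lem:two} with $g$ slightly below $g(a)$. The global minimizer is then unique, and its position tends to $\Lambda(a,h_i)/\nu_i$ as $g\uparrow g(a)$.
\end{remark}

To see how $b_i$ depends on $\beta$, we estimate $\Lambda$ from both sides in terms of
\[
C(a,h):=\frac{a^2-h^2}{a(a-\gamma)}.
\]

\begin{lemma}\label{lem:sandwich}
Let $a>\gamma$ and $0\le h\le a$. With $s=s(a)$, $t=\sqrt{s^2+\beta}$ and $\theta=\gamma/\rb$,
\begin{equation}\label{eq:exact}
\frac1{\Lambda(a,h)}=\frac{h}{\rb+\gamma s}+\frac{\sqrt{1-h^2/a^2}}{\sqrt\beta}\cdot\frac{1+\theta t}{\sqrt{1+2\theta st/(s+t)}} .
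\end{equation}
In particular,
\begin{equation}\label{eq:sandwich}
\sqrt{\frac{C(a,h)}{\beta}}\ \le\ \frac1{\Lambda(a,h)}\ \le\ \sqrt{\frac{C(a,h)}{\beta}}+\frac{h+\gamma}{\rb}.
\end{equation}
\end{lemma}
\begin{proof}
We have $a=\gamma+\rb/s$ and $g:=g(a)=\gamma+\rb/t$. Therefore
\[
a^2-g^2=\frac{\rb\,(t-s)}{st}\cdot\frac{\rb\,(s+t+2\theta st)}{st}
=\frac{\rb^2\beta}{s^2t^2}\left(1+\frac{2\theta st}{s+t}\right).
\]
Substituting this into \eqref{eq:L}, together with $sa=\rb+\gamma s$ and $tg=\rb(1+\theta t)$, gives \eqref{eq:exact}. Since $s\le 2st/(s+t)\le t\le s+\sqrt\beta$,
\[
\sqrt{1+\theta s}\ \le\ \frac{1+\theta t}{\sqrt{1+2\theta st/(s+t)}}\ \le\ \frac{1+\theta s+\theta\sqrt\beta}{\sqrt{1+\theta s}}\ \le\ \sqrt{1+\theta s}+\theta\sqrt\beta .
\]
Finally, $1+\theta s=a/(a-\gamma)$, so $(1+\theta s)(1-h^2/a^2)=C(a,h)$. This proves \eqref{eq:sandwich}.
\end{proof}

We next remove all dependence on the other assets. For given $\beta,\gamma,\rb,\ccr[i],\nu_i$, let $c_i^*$ be the infimum of $\abs{\hat x[i]}$ over all markets containing asset $i$ and all global minimizers $\hat x$ of \eqref{P1} with $\hat x[i]\ne0$.

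\begin{theorem}\label{thm:explicit}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $h_i\ge\gamma$, then $b_i\ge c_i$, and \eqref{eq:explicit} holds for every global minimizer with $\hat x[i]\neq0$.
\item If $h_i\ge\gamma$, then $c_i^*/c_i\to1$ as $\beta\to0$. Moreover, $c_i\le c_i^*\le\kappa_ic_i$ whenever $\beta<V(h_i)$.
\item If $h_i<\gamma$, then $c_i^*=0$ for every $\beta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $h=h_i$.

(i) Put $\ell=h+\sqrt{h^2-\gamma^2}$. Then $\kappa_i^2=2h/\ell=1+\gamma^2/\ell^2$, so
\begin{equation}\label{eq:square}
\kappa_i^2\,a(a-\gamma)-(a^2-h^2)=\left(\frac{\gamma a}{\ell}-h\right)^2 .
\end{equation}
Hence $C(a,h)\le\kappa_i^2$, and \eqref{eq:sandwich} gives $b_i\ge c_i$. Theorem~\ref{thm:main}(i) now proves \eqref{eq:explicit} when $\norm{\hat x}_0\ge2$. When $\norm{\hat x}_0=1$, the position exceeds $\rb/(\abs{\ccr[i]}+\gamma\nu_i)>c_i$.

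(ii) We have $\sup_{a>h}C(a,h)=\kappa_i^2$. Indeed, for $h>\gamma$ the right side of \eqref{eq:square} vanishes at $a=h\ell/\gamma>h$. For $h=\gamma$, we have $C(a,h)=1+\gamma/a\to2$ as $a\downarrow\gamma$.

Fix $a>h$. For small $\beta$ we have $V(a)+\beta\le V(h)$, so Theorem~\ref{thm:main}(ii) and \eqref{eq:sandwich} give
\begin{equation}\label{eq:upper}
\nu_ic_i^*\le\Lambda(a,h)\le\sqrt{\beta/C(a,h)} .
\end{equation}
Optimizing over $a$ shows that $\limsup_{\beta\to0}\nu_ic_i^*/\sqrt\beta\le1/\kappa_i$. Since $c_i^*\ge c_i$ and $\nu_ic_i/\sqrt\beta\to1/\kappa_i$, the first claim follows.

If $\beta<V(h)$, then Theorem~\ref{thm:main}(ii) applies to all large $a$. As $a\to\infty$, formula \eqref{eq:exact} gives
\[
\frac{\nu_i}{\Lambda(a,h)}\ \longrightarrow\ \frac{\nu_i}{\sqrt\beta}+\frac{\nu_i(h+\gamma)}{\rb}\ \ge\ \frac1{\kappa_ic_i},
\]
which proves the second claim.

(iii) Now $V(h)=+\infty$, so \eqref{eq:upper} holds for every $a>\gamma$ and every $\beta$. Let $a\downarrow\gamma$; then $C(a,h)\to\infty$.
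\end{proof}

Even the explicit bound $c_i$ improves \eqref{eq:old1} on every instance where a global minimizer can hold two assets.

\begin{proposition}\label{prop:compare}
Assume \eqref{eq:strong} and $N\ge2$. Then, for every $i$,
\[
c_i\ >\ \sqrt{\frac\eta\beta}\cdot\frac{\sqrt{\eta+\beta}-\sqrt\eta}{\rho_i}.
\]
If some global minimizer of \eqref{P1} holds $k$ assets, then $\eta/\beta>k-1$.
\end{proposition}
\begin{proof}
Let $q=(\abs{\ccr[i]}+\gamma\nu_i)/\rb$ and $j\ne i$. Then $\delta_{ij}\nu_j=q\rb/(h_j-\gamma)\ge q\sqrt\eta$. Averaging over the two signs in the definition of $\rho_i$ gives $\rho_i^2\ge\nu_i^2+\eta q^2$. By the Cauchy--Schwarz inequality,
\[
\frac1{c_i}\le\frac{\sqrt2\,\nu_i}{\sqrt\beta}+q\le\rho_i\sqrt{\frac2\beta+\frac1\eta}
<\rho_i\,\frac{\sqrt{\eta+\beta}+\sqrt\eta}{\sqrt{\beta\eta}}
=\sqrt{\frac\beta\eta}\cdot\frac{\rho_i}{\sqrt{\eta+\beta}-\sqrt\eta}.
\]
For the last claim, the optimal value exceeds $k\beta$ and is at most $\eta+\beta$.
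\end{proof}

\begin{remark}
The gap is visible with two uncorrelated assets. Let $D=\mathbf I$, $\ccr=(11,60)$, $\gamma=1$, $\rb=60$ and $\beta=119/3481$. Then $H=61$, $V(H)=1$ and $g(H)=60$, so $\hat x=(11,60)/61$ is a global minimizer. For the first asset, \eqref{eq:old1} gives about $0.016$, whereas $c_1\approx0.178$. With $U=V(H)+2\beta$ we get $b_1=11/61\approx0.180$, which is the position itself.
\end{remark}

\subsection{Sharpness for Prescribed Market Data}
The extremal markets of Theorem~\ref{thm:main} have two assets, and we chose the second one freely. We now fix the number of assets, every mean and variance, the value of $H$ and the optimal support. Only the correlations remain free.

\begin{lemma}\label{lem:many}
Let $0<h_j<H$ for $j\in\II_N$. Let $\omega\subseteq\II_N$ with $\abs\omega\ge3$, let $i\in\omega$, and put $J=\omega\setminus\{i\}$. There is $H'<H$ such that, for every $g<H$ sufficiently close to $H$, some market with individual Sharpe ratios $h_1,\dots,h_N$ has the following properties:
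\begin{enumerate}[label=(\roman*)]
\item $H_{\II_N}=H_\omega=H$, $H_J=g$, and $H_S\le H'$ whenever $J\not\subseteq S$;
\item for every $s>0$, the portfolio $x=X(\omega,s)$ has support $\omega$ and $\nu_i\abs{x[i]}=sL(H,g,h_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=\abs\omega$ and split $\RR^N$ orthogonally as $\RR^2\oplus\RR^{k-2}\oplus\RR^{N-k}$. Let $\zeta_j$, $j\in J$, be the unit vertices of a regular simplex centered at the origin of the second summand. They span that summand and add up to zero. Let $\zeta_j$, $j\notin\omega$, be an orthonormal basis of the third summand.

For $\max_jh_j<g\le H$, define $m,u,w$ in the first summand by \eqref{eq:plane} with $a=H$ and $h=h_i$. At $g=H$ we take $\psi=0$. Set
\[
u_i=u,\qquad u_j=\frac{h_j}{g}\,w+\sqrt{1-\frac{h_j^2}{g^2}}\ \zeta_j\quad(j\ne i).
\]
These are unit vectors with $m^\top u_j=h_j$. The sum $\sum_{j\in J}(1-h_j^2/g^2)^{-1/2}u_j$ is a positive multiple of $w$. Hence
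\begin{equation}\label{eq:w}
w=\sum_{j\in J}\alpha_ju_j\qquad\text{with all }\alpha_j>0 .
\end{equation}
It follows that the vectors $u_j$, $j\in J$, span $\RR w\oplus\RR^{k-2}$. Since $u$ and $w$ are independent, the vectors $u_j$, $j\in\omega$, span the first two summands, and $u_1,\dots,u_N$ is a basis. This includes the case $g=H$. By Remark~\ref{rem:geom}, $H_J=g$ and $H_\omega=H_{\II_N}=H$. For $g<H$, equations \eqref{eq:sine} and \eqref{eq:w} give (ii).

At $g=H$ we have $m=Hw$. By \eqref{eq:w} and linear independence, $m$ then lies in $\mathrm{span}\{u_j:j\in S\}$ only if $J\subseteq S$. So $H_S<H$ for each of the finitely many sets $S$ with $J\not\subseteq S$. Each $H_S$ is continuous in $g$, which gives the required $H'$.
\end{proof}

\begin{theorem}\label{thm:marginal}
Fix $\gamma$, $\rb$, a vector $\ccr\in\RR^N$ without zero entries, volatilities $\nu_1,\dots,\nu_N$, and a number $H>\max\{\gamma,h_1,\dots,h_N\}$. Fix also $\omega\subseteq\II_N$ with $\abs\omega\ge3$, and $i\in\omega$. Compute $b_i$ with $U=V(H)+N\beta$.

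For every sufficiently small $\beta$ there is a covariance matrix $D$ with diagonal entries $\nu_j^2$ and $\ccr^\top D^{-1}\ccr=H^2$ for which \eqref{P1} has a global minimizer $\hat x$ with support $\omega$ and
\[
\abs{\hat x[i]}=\Lambda(H,h_i)/\nu_i=(1+O(\beta))\,b_i .
\]
If $\gamma(H^2+h_i^2)<2h_i^2H$, then $\abs{\hat x[i]}=b_i$ for every sufficiently small $\beta$.
\end{theorem}
\begin{proof}
Since $g(H)\to H$ as $\beta\to0$, we may apply Lemma~\ref{lem:many} with $g=g(H)$, and then rescale as in Remark~\ref{rem:geom}. We check that every $S\subseteq\II_N$ satisfies $V(H_S)+\beta\abs S\ge V(H)+\beta\abs\omega$.
\begin{itemize}
\item If $S=J$, equality holds by \eqref{eq:g}.
\item If $S\supsetneq J$, then $\abs S\ge\abs\omega$ and $H_S\le H$.
\item If $J\not\subseteq S$, then $V(H_S)\ge V(H')>V(H)+N\beta$ for small $\beta$.
\end{itemize}
So $\hat x=X(\omega,s(H))$ is a global minimizer with support $\omega$ and $\nu_i\abs{\hat x[i]}=\Lambda(H,h_i)$.

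By Theorem~\ref{thm:main}(i), $H\in\cA_i$. Every $a\in\cA_i$ satisfies $V(a)\le V(H)+N\beta$, so $H-a=O(\beta)$. Let $F(a,\varepsilon)$ be the value of $\sqrt\beta/\Lambda(a,h_i)$ at $\sqrt\beta=\varepsilon$. By \eqref{eq:exact}, $F$ extends to a smooth positive function near $(H,0)$, with $F(a,0)=\sqrt{C(a,h_i)}$. Therefore, uniformly in $a\in\cA_i$,
\[
\frac{\Lambda(H,h_i)}{\Lambda(a,h_i)}=\frac{F(a,\varepsilon)}{F(H,\varepsilon)}=1+O(\beta).
\]
Finally,
\[
\frac{\partial C}{\partial a}(a,h)=\frac{2h^2a-\gamma(a^2+h^2)}{a^2(a-\gamma)^2}.
\]
Under the last hypothesis of the theorem, $\partial F/\partial a>0$ near $(H,0)$. For small $\beta$, the minimum defining $b_i$ is then attained at $a=H$.
\end{proof}

We now reverse the roles of the data, fixing all of $D$ and leaving $\ccr$ free. For $N\ge2$, define
\[
v_i=\max_{j\ne i}\left(d_i[i]-\frac{d_i[j]^2}{d_j[j]}\right)\le\nu_i^2,\qquad
\mu=\max_{j\ne l}\frac{\abs{d_j[l]}}{\nu_j\nu_l}<1,
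\]
and let $\cA=\{a\in(\gamma,H]:V(a)+2\beta\le U\}$. The next bound is useful when asset $i$ is strongly correlated with all other assets.

\begin{theorem}\label{thm:cov}
Let $\hat x$ be a global minimizer of \eqref{P1} with $\norm{\hat x}_0\ge2$, and let $i\in\sigma(\hat x)$. Then
\begin{equation}\label{eq:cov}
\abs{\hat x[i]}\ \ge\ \frac1{\sqrt{v_i}}\ \min_{a\in\cA}\ s(a)\sqrt{1-\frac{g(a)^2}{a^2}} .
\end{equation}
Conversely, let $D\succ0$, $i$ and the numbers $\beta,\gamma,\rb,H,U$ be given, with $\cA\ne\emptyset$ and $2\beta\le(1-\mu)V(H)$. Then there is $\ccr$ such that the market $(\ccr,D)$ has maximal Sharpe ratio at most $H$, optimal value at most $U$, and a global minimizer with two assets that attains equality in \eqref{eq:cov}.
\end{theorem}
\begin{proof}
Choose $j\in\sigma(\hat x)\setminus\{i\}$ and let $z=e_i-(d_i[j]/d_j[j])e_j$, so that $\norm{z}_D^2\le v_i$. The proof of Theorem~\ref{thm:main}(i) shows that $a=H_{\sigma(\hat x)}$ lies in $\cA$ and that Lemma~\ref{lem:delete} applies with $g=g(a)$. Its weaker inequality gives \eqref{eq:cov}.

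For the converse, let $a$ attain the minimum in \eqref{eq:cov}, and let $j$ attain the maximum defining $v_i$. Write $s=s(a)$, $g=g(a)$, $t=\sqrt{s^2+\beta}$ and $\cos\psi=g/a$. Since $tg=\rb+\gamma t\ge sa$, we have $\sin^2\psi\le\beta/t^2\le\beta/V(H)$. Hence $\cos2\psi\ge\mu$. In the inner product defined by $D$, any two coordinate lines therefore make an angle of at least $2\psi$.

Choose $x\in\mathrm{span}\{e_i,e_j\}$ with $\norm x_D=s$ at angle $\psi$ to $e_j$, and set $\ccr=(a/s)Dx$. This market has maximal Sharpe ratio $a$, and $x$ is feasible. Each $h_l$ equals $a$ times the cosine of the angle between the lines $\RR x$ and $\RR e_l$. This angle is $\psi$ for $l=j$. For $l\ne j$ it is at least $\psi$, by the triangle inequality for angles between lines. Thus $\sigma(x)=\{i,j\}$, and $h_l\le g$ for all $l$.

In Lemma~\ref{lem:support}, every singleton now has value at least $V(g)+\beta=V(a)+2\beta$. Every larger support also has value at least $V(a)+2\beta=\cF_\beta(x)$. So $x$ is a global minimizer, and the optimal value is at most $U$. The $D$-distance from $x$ to $\RR e_j$ equals both $s\sin\psi$ and $\abs{x[i]}\sqrt{v_i}$, which gives equality in \eqref{eq:cov}.
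\end{proof}

The vector $\ccr$ constructed in this last proof need not satisfy \eqref{eq:strong}.

\section{Analysis of \texorpdfstring{\eqref{P2}}{P2}}\label{sec:P2}
For return maximization, the worst case always occurs at $a=H$, so the optimal bound has a closed form. Throughout this section, $\tau=\beta/T$ and $W(a)=-T\max\{a-\gamma,0\}$.

\subsection{Minimizers on a Fixed Support}
The counterpart of Lemma~\ref{lem:support} goes back to \cite[Proposition~2]{Pinar} and \cite[Section~4]{AYSP}.

\begin{lemma}\label{lem:support2}
The optimal value of \eqref{P2} is $\min_\omega\{W(H_\omega)+\beta\abs\omega\}$, where $\omega=\emptyset$ is allowed. A nonzero global minimizer with support $\omega$ has $H_\omega>\gamma$ and equals $X(\omega,T)$.
\end{lemma}
\begin{proof}
A feasible $x\in K_\omega$ satisfies $\gamma\norm x_D-\ccr^\top x\ge-(H_\omega-\gamma)\norm x_D\ge W(H_\omega)$. If $H_\omega>\gamma$, equality holds throughout exactly at $X(\omega,T)$. If $H_\omega\le\gamma$, it holds at $x=0$, and every nonzero $x\in K_\omega$ has $\cG_\beta(x)\ge\beta>\cG_\beta(0)$.
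\end{proof}

\begin{lemma}\label{lem:monotone}
For $h\ge0$, the function $a\mapsto L(a,a-\tau,h)$ is decreasing on $\{a>\tau:a\ge h+\tau\}$.
\end{lemma}
\begin{proof}
Here $\cos\varphi=h/a$ and $\cos\psi=1-\tau/a$, so $0<\psi\le\varphi\le\pi/2$. Differentiating in $a$ gives $a\varphi'=\cot\varphi$ and $a\psi'=-\sin\psi/(1+\cos\psi)$. Let $M=1/L=\cos\varphi+\sin\varphi\cot\psi$, and write $c=\cos\psi$. Then
\[
a\,(1+c)\sin\varphi\sin\psi\;M'
=\sin^2\varphi-(1+c)\sin\psi\,\sin\varphi\cos\varphi+c(1+c)\cos^2\varphi .
\]
We show that the right side is positive.

\textbf{Case 1:} $c\ge1/2$. The right side is a quadratic form in $(\sin\varphi,\cos\varphi)$ with discriminant $(1+c)\big[(1+c)\sin^2\psi-4c\big]$. The form is positive definite, because $(1+c)\sin^2\psi\le3/2<4c$.

\textbf{Case 2:} $c<1/2$. Since $\cos\varphi\le c$ and $\sin\psi\le\sin\varphi$, the middle term has magnitude at most $\frac34\sin^2\varphi$, and the last term is nonnegative.
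\end{proof}

\subsection{Global Minimizers of \texorpdfstring{\eqref{P2}}{P2}}

\begin{theorem}\label{thm:P2}
Let $\hat x$ be a global minimizer of \eqref{P2}, let $k=\norm{\hat x}_0$, and let $i\in\sigma(\hat x)$. If $k=1$, then $\abs{\hat x[i]}=T/\nu_i$. If $k\ge2$, then $H\ge\max\{h_i+\tau,\gamma+k\tau\}$ and
\begin{align}
\abs{\hat x[i]}&\ \ge\ TH\left(\abs{\ccr[i]}+(TH-\beta)\sqrt{\frac{H^2\nu_i^2-\ccr[i]^2}{\beta(2TH-\beta)}}\right)^{-1},\label{eq:new2}\\
\abs{\hat x[i]}&\ \ge\ \frac{\sqrt{\beta(2TH-\beta)}}{H\sqrt{v_i}}.\label{eq:new2cov}
\end{align}
These bounds are attained by global minimizers in markets with maximal Sharpe ratio exactly $H$, as follows.
\begin{enumerate}[label=(\roman*)]
\item For all $\beta,\gamma,T,\ccr[i],\nu_i,H$ with $H\ge\max\{h_i+\tau,\gamma+2\tau\}$, equality holds in \eqref{eq:new2} in some two-asset market. This market satisfies \eqref{eq:strong} if $h_i>\gamma$.
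\item For $\ccr,\nu_1,\dots,\nu_N,H,\omega,i$ as in Theorem~\ref{thm:marginal} and all sufficiently small $\beta$, equality holds in \eqref{eq:new2}, with $\sigma(\hat x)=\omega$, for some choice of correlations.
\item For every $D\succ0$ with $N\ge2$, if $H\ge\gamma+2\tau$ and $4\tau\le(1-\mu)H$, equality holds in \eqref{eq:new2cov} for some $\ccr$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\omega=\sigma(\hat x)$ and $a=H_\omega\le H$. By Lemma~\ref{lem:support2}, $a>\gamma$ and $\hat x=X(\omega,T)$, which settles $k=1$.

Let $k\ge2$. Comparison with the empty support gives $a\ge\gamma+k\tau$. For $S\subsetneq\omega$, optimality gives $W(H_S)\ge W(a)+\beta$, and hence $H_S\le a-\tau$. In particular, $h_i\le a-\tau$ and $H_{\omega\setminus\{i\}}\le a-\tau$. Lemmas~\ref{lem:delete} and~\ref{lem:monotone} yield
\[
\nu_i\abs{\hat x[i]}\ge TL(a,a-\tau,h_i)\ge TL(H,H-\tau,h_i),
\]
which is \eqref{eq:new2}. With the vector $z$ from the proof of Theorem~\ref{thm:cov}, Lemma~\ref{lem:delete} gives
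\[
\sqrt{v_i}\,\abs{\hat x[i]}\ge T\sqrt{1-(1-\tau/a)^2}\ge T\sqrt{1-(1-\tau/H)^2},
\]
which is \eqref{eq:new2cov}.

For the sharpness statements, put $g=H-\tau$. In each case $H\ge\gamma+2\tau$, so $g>\gamma$, $W(g)=W(H)+\beta$ and $W(H)+2\beta\le0$.

(i) Use Lemma~\ref{lem:two} with $a=H$ and $h=h_i$, and rescale. Both assets have Sharpe ratio at most $g$. So no support, including the empty one, has value below $W(H)+2\beta$, and $X(\{1,2\},T)$ attains this value.

(ii) Use Lemma~\ref{lem:many} and rescale. Since $W(H')>W(H)$, the three comparisons in the proof of Theorem~\ref{thm:marginal} hold with $W$ in place of $V$. So $X(\omega,T)$ is a global minimizer.

(iii) With $\cos\psi=g/H$, we have $\sin^2\psi\le2\tau/H$, so $\cos2\psi\ge\mu$. Apply the construction in the proof of Theorem~\ref{thm:cov} with $a=H$ and $s=T$. It gives a market with $h_l\le g$ for all $l$, and a feasible two-asset portfolio $x$ with $\cG_\beta(x)=W(H)+2\beta$ and $\sqrt{v_i}\abs{x[i]}=T\sin\psi$. As in (i), no support has a smaller value.
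\end{proof}

\begin{remark}
Part (i) shows that \eqref{eq:new2} is the best possible bound for $k\ge2$ in terms of the data in \eqref{eq:old2}. By \eqref{eq:L}, its right side is at least $\sqrt{\beta(2TH-\beta)}/(H\nu_i)$. Since $TH>k\beta$, it exceeds the first term of \eqref{eq:old2} by a factor of at least
\[
\left(1+\frac{h_i}{H}\right)\sqrt{\frac{2TH}{\beta}-1}\ >\ \sqrt{2k-1}.
\]
\end{remark}

\section{General Ellipsoids and Short-Sale Restrictions}\label{sec:general}
So far the ellipsoid has had the shape of the covariance matrix. Now let it have an arbitrary shape matrix $\Sigma\succ0$, and forbid short sales on a set $E\subseteq\II_N$:
\begin{equation}\tag{$\cP^3$}\label{P3}
\min_{x\in\RR^N}\ \cF_\beta(x)\quad\text{s.t.}\quad R(x):=\ccr^\top x-\gamma\norm x_\Sigma\ge\rb,\qquad x[j]\ge0\ \ (j\in E).
\end{equation}
In this section we assume feasibility in place of $H>\gamma$. Minimizers need no longer be tangent portfolios, but the order $\sqrt\beta$ persists.

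\begin{theorem}\label{thm:general}
Let $\Sigma\succeq\lambda^2D$ with $\lambda>0$, and let $U$ be an upper bound on the optimal value of \eqref{P3}. If $\hat x$ is a global minimizer of \eqref{P3} and $i\in\sigma(\hat x)$, then
\[
\abs{\hat x[i]}\ge\left(\sqrt{\frac{B_i}{\beta}}+q_i\right)^{-1},\quad\text{where}\quad
B_i=\nu_i^2+\frac{\gamma\Sigma_{ii}\sqrt U}{\lambda\rb},\qquad q_i=\frac{\abs{\ccr[i]}+\gamma\sqrt{\Sigma_{ii}}}{\rb}.
\]
\end{theorem}
\begin{proof}
Let $s=\norm{\hat x}_D\le\sqrt U$ and $p=\hat x[i]$. Since $R$ is positively homogeneous, optimality forces $R(\hat x)=\rb$. For $x\in K_{\sigma(\hat x)}$ near $\hat x$, the point $\rb x/R(x)$ is feasible and has the support of $\hat x$. So $\hat x$ locally minimizes $\norm x_D^2/R(x)^2$ on $K_{\sigma(\hat x)}$, and
\begin{equation}\label{eq:stat}
(D\hat x)[i]=\frac{s^2}{\rb}\,\partial_iR(\hat x).
\end{equation}

Put $y=\hat x-pe_i$ and $\alpha=R(y)/\rb$. The triangle inequality gives $\alpha\ge1-\abs pq_i$. It therefore suffices to prove $\alpha\le\abs p\sqrt{B_i/\beta}$, and we may assume $\alpha>0$. Then $y/\alpha$ is feasible and holds one asset fewer than $\hat x$, so
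\begin{equation}\label{eq:drop}
\norm y_D^2\ge\alpha^2(s^2+\beta)\ge(2\alpha-1)s^2+\alpha^2\beta .
\end{equation}
The inequality $\norm y_\Sigma\le(\norm y_\Sigma^2+\norm{\hat x}_\Sigma^2)/(2\norm{\hat x}_\Sigma)$ gives
\[
R(y)\ge\rb-p\,\partial_iR(\hat x)-\frac{\gamma p^2\Sigma_{ii}}{2\norm{\hat x}_\Sigma}.
\]
Using \eqref{eq:stat} and $\norm{\hat x}_\Sigma\ge\lambda s$, we obtain
\[
(2\alpha-1)s^2\ge s^2-2p\,(D\hat x)[i]-\frac{\gamma p^2\Sigma_{ii}\,s}{\lambda\rb}\ge\norm y_D^2-p^2B_i .
\]
Together with \eqref{eq:drop}, this yields $\alpha^2\beta\le p^2B_i$.
\end{proof}

\begin{remark}
The order $\sqrt\beta$ fails for degenerate ellipsoids. Let $D=\mathbf I$, $\rb=1$ and $0<\beta<1$, and take
\[
R(x)=x[1]+x[2]-\abs{x[1]-\beta x[2]}=\min\big\{(1+\beta)x[2],\ 2x[1]+(1-\beta)x[2]\big\}.
\]
Both linear forms equal $1$ at $\hat x=(\beta,1)/(1+\beta)$, and $\hat x$ is a positive combination of their gradients. So $\hat x$ is the feasible point of least norm, and $\cF_\beta(\hat x)<1+2\beta$. The support $\{1\}$ is infeasible, and the support $\{2\}$ has value $(1-\beta)^{-2}+\beta>1+3\beta$. Thus $\hat x$ is the global minimizer, and $0<\hat x[1]<\beta$.
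\end{remark}

\section{Conclusion}\label{sec:concl}
We found the exact size of the smallest nonzero position that a global minimizer can take in the two sparse robust models of \cite{AYSP}. For small penalties this size is of order $\sqrt\beta$, as in unconstrained least squares. In the explicit bound \eqref{eq:explicit}, robustness costs only the factor $\kappa_i\le\sqrt2$ in the leading term.

Each sharpness result is a worst case over the data that are not prescribed. A bound that uses $\ccr$ and all of $D$ jointly may be larger on a given instance, and we do not claim that the constant in Theorem~\ref{thm:general} is optimal. The new bounds can replace \eqref{eq:old1} and \eqref{eq:old2} in the warm-start heuristic of \cite{AYSP}. We have not tested their effect on running times.

\end{document}
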